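# Expected density of tumor clones under destructive noise: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell sequencing at low coverage misses most of the mutations of each cell, which makes it hard to tell whether a group of cells comes from one tumor clone. Benfatti proposed a density score for this task, and proved that it separates clones from mixtures in expectation. Suppose that each mutation of each cell is lost independently with probability $p<1$, and that there are no false positives. Fix a group of $k$ cells, and condition on observing at least one mutation in it. Then its expected density is $(1-p)/(1-p^k)$ if the group lies within one clone, and is strictly smaller otherwise.

We prove both statements, under the same hypotheses, with a single short computation. Once the set of observed mutations is fixed, each column of the mutation matrix can be treated separately. The comparison then reduces to the fact that the running average of $1,p,p^2,\dots$ decreases. The proof is self-contained, and needs no binomial sums, no derivatives and no decomposition into blocks.

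# Chapter 1. Introduction

This Chapter sets up the problem. Section 1.1 describes the result to be proved, Section 1.2 fixes the model and the notation, and Section 1.3 gives the plan of the paper.

## 1.1 Introduction to the task

A tumor consists of clones, that is, groups of cells with the same mutations. When few mutations are detected in each cell, clones can only be recognized by pooling cells, and one needs a way to judge a candidate pool. Myers, Zaccaria and Raphael [2] address the problem by fitting a stochastic block model. Benfatti [1] instead scores a group of cells by its *density*: the fraction of ones in its rows, after discarding the columns in which the group shows no mutation.

The main theorem of [1] is the justification of this score, stated there in two halves as Propositions 4.1.2 and 4.1.4. It concerns a group chosen independently of the noise, under independent false negatives, and given that some mutation is observed in the group. It says that, for a given group size, the expected density is largest exactly when all the cells come from one clone. Our goal is a simpler proof of this theorem.

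## 1.2 Data model and density

We adopt the model of [1]. Let $C$ be a finite set of cells and $V$ a finite set of mutations; subsets of $V$ are called *itemsets*. The ground truth is a fixed binary matrix $X=[x_{ij}]$, where $x_{ij}=1$ means that cell $c_i$ carries mutation $j$. Two cells belong to the same *clone* exactly when their rows in $X$ are equal.

**Definition 1.2.1** (Destructive noise)**.** A matrix $D=[d_{ij}]$ is obtained from $X$ by *destructive noise of strength* $p\in[0,1)$ if the zeros of $X$ are kept, while its ones are erased independently, each with probability $p$.

The true and the observed mutations of a set of cells $S\subseteq C$ are, respectively,

$$x^*(S)=\{j : x_{ij}=1 \text{ for some } c_i\in S\},\qquad x(S)=\{j : d_{ij}=1 \text{ for some } c_i\in S\}.$$

**Definition 1.2.2** (Density)**.** For non-empty $x\subseteq V$ and $S\subseteq C$, let

$$\delta(x,S)=\frac{1}{|x|\,|S|}\sum_{j\in x}\sum_{c_i\in S}d_{ij}.$$

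The score of $S$ is $\delta(x(S),S)$.

**Remark.** *The score is undefined when $x(S)=\emptyset$, so its expectation is conditioned on $x(S)\neq\emptyset$. This is also the convention of [1], where it is left out of the notation. The condition has positive probability exactly when $x^*(S)\ne\emptyset$, which is automatic if $S$ meets two different clones.*

## 1.3 Outline

Chapter 2 reviews the original proof and the classical ideas that we reuse. Chapter 3 contains the new proof, which depends only on the definitions above. Chapter 4 concludes.

# Chapter 2. Previous works

Here we identify what our argument owes to earlier work. Section 2.1 summarizes the only previous proof known to us, Section 2.2 recalls a classical formula, and Section 2.3 explains where the simplification comes from.

## 2.1 Analysis by Benfatti

The obstacle in computing the expected score is its random denominator. For a subset of one clone, S. Benfatti [1, Lemma 4.1.1] removes it by conditioning on the cardinality $|x(S)|$. The conditional mean of an entry is then found through two applications of the law of total probability, a binomial sum, and the symmetry between columns.

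This symmetry fails for a mixture of clones. To restore it, [1, Proposition 4.1.4] groups the mutations into blocks according to the set of clones that carry them, and conditions on the vector that counts the observed mutations in each block. The one-clone result is applied to every block, and the contributions are reweighted and added. The final comparison uses the monotonicity of $\alpha/(1-p^\alpha)$, which is obtained through two differentiations [1, Lemma 4.1.3].

## 2.2 The zero-truncated binomial distribution

A binomial variable with $r$ trials and failure probability $p$, conditioned on being positive, has mean $r(1-p)/(1-p^r)$. This formula is classical; see D. J. Finney [3] and A. C. Cohen [4, Section 13.4].

It arises in human genetics, where a family is recorded only if it has an affected child, and expectations are computed family by family among those recorded; see R. A. Fisher [5]. We treat observed mutations in the same way as recorded families. The formula is rederived within our proof.

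## 2.3 General considerations

We keep the overall plan of [1]: condition so that the denominator becomes constant, then use monotonicity. Our Lemma 3.1.1 is the integer case of [1, Lemma 4.1.3], with a different proof.

The main change is to condition on the *set* $x(S)$ rather than on cardinalities. Fixing a cardinality couples the columns, whereas fixing the set leaves them independent. Symmetry is then unnecessary, and so are the blocks introduced to restore it. Table 2.1 summarizes the difference.

| | Proof in [1] | This proof |
|---|---|---|
| clones and mixtures | two computations | one computation |
| conditioning | $\lvert x(S)\rvert$, column membership, column sums, block counts | the set $x(S)$ |
| conditional mean | binomial sum and symmetry | $\mathbb E[Y]/\mathbb P[Y>0]$ |
| blocks of mutations | indexed by sets of clones | none |
| monotonicity | two differentiations | a running average |

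Table 2.1: Ingredients of the two proofs.

# Chapter 3. Proposed proof

Section 3.1 proves the theorem in full. Section 3.2 recovers the accompanying statements of [1].

## 3.1 Expected density of an itemset

We begin with the only inequality that we need.

**Lemma 3.1.1.** *Let $p\in[0,1)$. The sequence*

$$\mu(r)=\frac{r(1-p)}{1-p^r},\qquad r=1,2,\dots$$

*is strictly increasing.*

*Proof.* The reciprocal $1/\mu(r)=(1+p+\dots+p^{r-1})/r$ is the average of the first $r$ terms of $1,p,p^2,\dots$. The next term $p^r$ exceeds none of them and is strictly smaller than the first. Including it therefore strictly lowers the average. □

The next statement combines Propositions 4.1.2 and 4.1.4 of [1].

**Proposition 3.1.2** (Main theorem of [1])**.** *Let $D$ be obtained from $X$ by destructive noise of strength $p\in[0,1)$. Let $S$ be a fixed set of $k\ge1$ cells with $x^*(S)\neq\emptyset$. Then*

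$$\mathbb E\big[\delta(x(S),S)\,\big|\,x(S)\neq\emptyset\big]\le\frac{1-p}{1-p^k},$$

*with equality if and only if $S$ is contained in a single clone.*

*Proof.* Let $r_j=\sum_{c_i\in S}x_{ij}$ and $Y_j=\sum_{c_i\in S}d_{ij}$ be the true and the observed column sums. The $Y_j$ are independent binomial variables, with $r_j$ trials and failure probability $p$, and $x(S)=\{j: Y_j>0\}$.

Let $x$ be a non-empty value that $x(S)$ takes with positive probability, and let $j\in x$, so that $1\le r_j\le k$. The event $\{x(S)=x\}$ is the intersection of $\{Y_j>0\}$ with an event that involves only the other columns. By independence,

$$\mathbb E[Y_j\mid x(S)=x]=\mathbb E[Y_j\mid Y_j>0]=\frac{\mathbb E[Y_j]}{\mathbb P[Y_j>0]}=\frac{r_j(1-p)}{1-p^{r_j}}=\mu(r_j).$$

Summing over $j\in x$ and applying Lemma 3.1.1, we get

$$\mathbb E\big[\delta(x(S),S)\,\big|\,x(S)=x\big]=\frac{1}{k\,|x|}\sum_{j\in x}\mu(r_j)\;\le\;\frac{\mu(k)}{k}=\frac{1-p}{1-p^k},\tag{3.1}$$

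with equality exactly when $r_j=k$ for all $j\in x$. Averaging over $x$ gives the claimed bound.

If $S$ lies in one clone, then $r_j=k$ for all $j\in x^*(S)$, so (3.1) is an equality for every $x$. Otherwise two cells of $S$ differ in some mutation $j$, which has $0<r_j<k$. Then (3.1) is strict for $x=x^*(S)$. This value has positive probability because $p<1$, so the averaged inequality is strict too. □

## 3.2 Consequences

We first recover Lemma 4.1.1 of [1], which was the starting point of the original proof.

**Corollary 3.2.1.** *In the setting of Proposition 3.1.2, let $S$ lie in one clone, and let $t\ge1$ satisfy $\mathbb P[|x(S)|=t]>0$. Then*

$$\mathbb E\big[\delta(x(S),S)\,\big|\,|x(S)|=t\big]=\frac{1-p}{1-p^k}.$$

*Proof.* Average the equality case of (3.1) over the itemsets $x$ of size $t$. □

The asymptotic statements, Corollaries 4.1.2.1 and 4.1.4.1 of [1], follow as well.

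**Corollary 3.2.2.** *Fix $p\in[0,1)$, and consider a sequence of instances of Proposition 3.1.2 with $k\to\infty$. The upper limit of the conditional expected density is at most $1-p$. If each set $S$ lies in one clone, the conditional expected density converges to $1-p$.*

*Proof.* Apply Proposition 3.1.2 and use $p^k\to0$. □

**Remark.** *For mixtures, [1] writes a limit where we write an upper limit. The two agree whenever the limit exists, but it need not exist. With a single mutation carried by one of the $k$ cells, the expectation is $1/k\to0$. If it is carried by $k-1$ cells, the expectation is $\mu(k-1)/k\to1-p$. A sequence may alternate between the two cases.*

# Chapter 4. Conclusions

Both halves of Benfatti's theorem follow from formula (3.1). Given the observed itemset, the expected density is the average of $\mu(r_j)/k$ over the observed mutations. Each term is largest exactly when its mutation is carried by the whole group, and this holds for all the mutations of the group exactly when the group lies within a clone.

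Like the original theorem, our result concerns the unweighted density of a group fixed independently of the noise. The algorithms of [1] select their groups from the data, and two of them also use weights computed from the data. Guarantees in those settings would require further arguments, and are a natural subject for future work.
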